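# Sharp Rates and Finite Length in the Orthogonality Theorem for Subanalytic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orthogonality theorem of Magnanti and Perakis gives conditions under which a variational inequality algorithm converges. Later work adds a rate: under a Hölder error bound with exponent $\alpha<1$, the distance to the limit is $O(k^{-\alpha/(2(1-\alpha))})$. We double this exponent for continuous monotone problems in $R^n$ with subanalytic (for example, semialgebraic) data. The result holds for every sequence satisfying a standard descent condition, including those of the projection, auxiliary problem, proximal point and extragradient methods under their usual assumptions.

For the projection method with a strongly-f-monotone function and subanalytic data, and for every subanalytic averaged map with a fixed point, we also show that the step lengths are $O(k^{-1/(1-\alpha)})$ up to a power of $\log k$. These orbits therefore have finite length. The constants depend on the instance. Examples show that both exponents are optimal and that both conclusions can fail without subanalyticity.

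Subject Classification: Programming, Nonlinear, Theory: Rates of Convergence. Mathematics, Functions: Monotone, Subanalytic.

## 1 Introduction

Let $K\subseteq R^n$ be closed and convex and let $f:K\to R^n$ be continuous. Our subject is the problem

$$VI(f,K):\quad \text{find } x^*\in K \text{ with } f(x^*)^t(x-x^*)\ge 0 \ \text{ for all } x\in K. \tag{1}$$

We assume throughout that its solution set $S$ is nonempty.

Magnanti and Perakis [20] isolated an argument shared by many convergence proofs for (1). If $f$ is strongly-f-monotone and $f(x_k)^t(x_k-x^*)\to0$ for some solution $x^*$, then accumulation points of the iterates are solutions. If the algorithm is also nonexpansive around the solutions, the whole sequence converges. Crouzeix, Marcotte and Zhu [10] extended the passage from orthogonality to optimality to pseudomonotone$_*$ maps. Hadjisavvas and Schaible [16] showed that this class is essentially the largest possible among pseudomonotone maps.

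The conclusion of the theorem has also been sharpened. For semialgebraic data, Borwein, Li and Tam [8] obtained a polynomial rate from a Hölder error bound; see also Li and Mordukhovich [18]. When $f$ is a gradient, the Łojasiewicz inequality gives twice their exponent, and it shows that the iterates trace a path of finite length [2], [3]. That method, including its recent uses such as [1], depends on an objective function. This raises a question: *do the faster rate and the finite length survive for asymmetric problems, which have no objective function?*

We show that they do, for the algorithms listed in the abstract. To our knowledge, both results are new even for semialgebraic firmly nonexpansive maps.

The original orthogonality argument bounds $\|f(x)-f(x^*)\|$ by the square root of an inner product, and this square root costs half of the exponent. The loss is real when $f$ acts as a slow rotation. We prove two orthogonality results that remain effective at small scales and that prevent a subanalytic monotone map from containing ever slower rotations.

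Section 2 recalls the earlier theorems, proves the new one, and applies it to several algorithms. Section 3 develops the properties of subanalytic sets that the proof needs and gives the examples.

## 2 A Quantitative Orthogonality Theorem

Write $P_K$ for the Euclidean projection onto $K$, and $\|x\|_G^2=x^tGx$ for a symmetric positive definite matrix $G$. The letter $C$ denotes positive constants that may depend on the problem and the sequence, but not on the iteration index. We use the following conditions.

a. The function $f$ is **monotone** if $[f(x)-f(y)]^t[x-y]\ge0$ on $K$. It is **strongly-f-monotone** (co-coercive) with constant $a>0$ if this product is at least $a\|f(x)-f(y)\|^2$.

b. A set is **tame** if it is subanalytic, that is, if its intersection with every closed ball is globally subanalytic (Section 3.1). A map is tame if its graph is. Semialgebraic sets and maps are tame. So is the restriction to a tame $K$ of a map that is real analytic near $K$.

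c. Let $e(x)=\|x-P_K(x-f(x))\|$. The problem has an **error bound with exponent $\alpha$** at $x^*\in S$ if

$$\operatorname{dist}(x,S)\le C\,e(x)^\alpha\quad\text{for all }x\in K\text{ near }x^*. \tag{2}$$

d. A **potential** is a continuous function $L:K\times K\to R$ with $L(x,z)\ge b\|x-z\|^2$ for some $b>0$, such that for each $x^*\in S$ there is a matrix $G$ with

$$L(x,z)=(1+o(1))\|x-z\|_G^2\quad\text{as }x,z\to x^*.$$

e. A sequence $\{x_k\}\subseteq K$ satisfies the **descent condition** if there are a potential $L$, constants $\rho,c>0$, and points $y_k\in K$ such that, for all $k$ and all $z\in K$,

$$L(x_{k+1},z)\le L(x_k,z)-2\rho f(z)^t(y_k-z)-c\big(\|x_{k+1}-x_k\|^2+\|y_k-x_k\|^2\big). \tag{3}$$

Inequalities of this type are standard [21], [22]. For $z\in S$, (3) implies nonexpansiveness around $z$.

f. A map $T:K\to K$ is **averaged** if, for some $\kappa>0$ and all $x,y\in K$,

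$$\|T(x)-T(y)\|^2\le\|x-y\|^2-\kappa\|[x-T(x)]-[y-T(y)]\|^2. \tag{4}$$

The first three results below are known. The fourth is our main result.

**1. The Orthogonality Theorem** (Magnanti and Perakis [20]). Let $f$ be strongly-f-monotone, and suppose $f(x_k)^t(x_k-x^*)\to0$ along a subsequence, for some $x^*\in S$. Then the accumulation points of that subsequence lie in $S$. Suppose also that $L$ is continuous, $L(x,z)\ge b\|x-z\|^2$, $L(z,z)=0$, and $L(x_k,z)$ is nonincreasing for each $z\in S$. Then $x_k$ converges to a solution. (Continuity is used tacitly in [20].)

**2. The Hölder rate** (Borwein, Li and Tam [8]). Let $T$ be averaged and have a fixed point. Suppose $\operatorname{dist}(x,\operatorname{Fix}T)\le C\|x-T(x)\|^\alpha$ on bounded sets, with $0<\alpha<1$. Then its orbits converge at the rate $O(k^{-\alpha/(2(1-\alpha))})$. By (4), the step lengths are $O(k^{-1/(2(1-\alpha))})$. This bound is summable only when $\alpha>1/2$.

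**3. The symmetric case** ([2], [3]). For a tame convex objective with a minimizer, proximal and descent methods have orbits of finite length. Under (2), the Łojasiewicz method gives the rate $O(k^{-\alpha/(1-\alpha)})$.

**4. The Quantitative Orthogonality Theorem**

*Let $f$ be monotone and let $\{x_k\}$ satisfy the descent condition.*

*I. The sequence converges to a solution $x^*$.*

*II. Suppose that $f$ and $K$ are tame. Then (2) holds at $x^*$ for some $\alpha\in(0,1)$, and for every such $\alpha$,*

$$\|x_k-x^*\|=O\big(k^{-\alpha/(1-\alpha)}\big).$$

*III. Suppose in addition that $f$ is strongly-f-monotone with constant $a$, and that $x_{k+1}=P_K(x_k-\rho f(x_k))$ with $0<\rho<2a$. Then, for some $q\ge0$,*

$$\|x_{k+1}-x_k\|=O\big(k^{-1/(1-\alpha)}\log^qk\big),\qquad 0\le f(x_k)^t(x_k-x^*)=O\big(k^{-(1+\alpha)/(1-\alpha)}\log^qk\big).$$

*In particular, $\sum_k\|x_{k+1}-x_k\|<\infty$.*

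Part I is the classical argument, and the new statements are II and III. Their proofs use Propositions 3.1–3.4, which do not depend on this section.

**Proof: I.** Take $z\in S$ in (3). Then $L(x_k,z)$ is nonincreasing, the sequence is bounded, and both $x_{k+1}-x_k$ and $y_k-x_k$ tend to zero. Let $x^*$ be an accumulation point. Passing to the limit in (3) along a subsequence gives $f(z)^t(z-x^*)\ge0$ for all $z\in K$. Letting $z$ approach $x^*$ along segments shows that $x^*\in S$. Thus $L(x_k,x^*)$ is nonincreasing and tends to zero along a subsequence, and so $x_k\to x^*$.

**II.** The error bound follows from the Łojasiewicz inequality, Proposition 3.1(iii). Let $N_K(z)$ be the normal cone of $K$ at $z$, and put

$$A=\{(z,w): z\in K,\ w-f(z)\in N_K(z)\}.$$

This set is the graph of a maximal monotone operator [13]. It is tame, because normality at $z$ can be tested within distance one of $z$. For $(z,w)\in A$ we have $z=P_K(z+w-f(z))$, so $e(z)\le\|w\|$. We also have

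$$f(z)^t(z-y)\le w^t(z-y)\quad\text{for all }y\in K. \tag{5}$$

Replace $x$ by $G^{1/2}(x-x^*)$ and $f$ by $G^{-1/2}f$. This changes only constants, so we may assume $x^*=0$ and $G=I$. For some $d_0\in(0,1]$,

$$\operatorname{dist}(z,S)\le C\|w\|^\alpha\quad\text{whenever }(z,w)\in A,\ \|z\|\le d_0. \tag{6}$$

If some $x_k$ is zero, so are all later ones. Assume this never happens. For large $k$ write $x=x_k$, $d=\|x_k\|$ and $L_k=L(x_k,0)=(1+o(1))d^2$. Then $\|x_i\|\le2d$ for all $i\ge k$.

Let $z$ be a point of $S$ nearest to $x$. Since $L(0,z)=\lim_iL(x_i,z)\le L(x,z)$, we have $\|z\|\le(1+o(1))\|x-z\|$. Hence $\operatorname{dist}(x,S)\ge d/3$ for large $k$.

Now sum (3) over $H$ steps. Use (5) and the bound $2\rho w^t(x_i-y_i)\le c\|x_i-y_i\|^2+C_0\|w\|^2$, where $C_0=\rho^2/c$. This gives a discrete form of Bénilan's inequality [5]:

$$\|x_{k+H}-z\|^2\le\|x-z\|^2+2\rho\sum_{i=k}^{k+H-1}w^t(z-x_i)+C_0H\|w\|^2+o(d^2). \tag{7}$$

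The error term is uniform over $H\ge1$ and $(z,w)\in A$ with $\|z\|\le2d$.

*Step 1: choosing a time scale.* Let

$$X=\{x\in K:\ 0<\|x\|\le d_0,\ \operatorname{dist}(x,S)\ge\|x\|/3\}.$$

For $x\in X$ and $\lambda>0$, Minty's theorem gives a unique $(z_\lambda,w_\lambda)\in A$ with $z_\lambda+\lambda w_\lambda=x$, and it depends continuously on $\lambda$ [4]. Since $(0,0)\in A$, we have $w_\lambda^tz_\lambda\ge0$. Thus $\|z_\lambda\|\le d$ and $\lambda\|w_\lambda\|\le d$, where $d=\|x\|$.

Put $\lambda_0=\max\{1,2C_0/\rho\}$. For $0<\theta\le1/6$ define

$$\Lambda(x,\theta)=\min\{\lambda\ge\lambda_0:\ \|x-z_\lambda\|\ge\theta d\}.$$

If $\|x-z_\lambda\|<d/6$, then (6) gives $d/6\le\operatorname{dist}(z_\lambda,S)\le C(d/\lambda)^\alpha$. So the minimum exists, and

$$\Lambda(x,\theta)\le Cd^{\,1-1/\alpha}. \tag{8}$$

Only a bounded part of $A$ enters these definitions, so $\Lambda$ is globally subanalytic. By Proposition 3.2, there are constants $\theta_1>0$ and $M$ such that each $x\in X$ has a $\theta\in[\theta_1,1/48]$ for which

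$$\lambda_1=\Lambda(x,\theta)\quad\text{and}\quad\lambda_2=\Lambda(x,8\theta)\quad\text{satisfy}\quad\lambda_2\le M\lambda_1.$$

Fix such a $\theta$ for $x=x_k$.

*Step 2: the sequence moves within this time.* Let $H\ge1$ be the first integer with $\|x_{k+H}-x\|\ge4\theta d$. It exists because $x_i\to0$.

Apply (7) to $(z,w)=(z_{\lambda_2},w_{\lambda_2})$, and put $R=\|x-z\|\ge8\theta d$. For $k\le i<k+H$ we have $\|x_i-x\|\le R/2$, and so $w^t(z-x_i)\le-R^2/(2\lambda_2)$. Since $\lambda_2\ge2C_0/\rho$, (7) yields

$$0\le R^2\Big(1-\frac{\rho H}{2\lambda_2}\Big)+o(d^2).$$

As $R\ge8\theta_1d$, it follows that for large $k$

$$H\le4\lambda_2/\rho. \tag{9}$$

*Step 3: the movement reduces the potential.* We claim that $L_{k+H}\le(1-\eta)L_k$ for some $\eta\in(0,1)$ and all large $k$. Otherwise, along a subsequence, $L_k-L_{k+H}=o(d^2)$. Along it we also have $\|x\|^2-\|x_{k+H}\|^2=o(d^2)$.

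Put $u=x-x_{k+H}$, so that $4\theta d\le\|u\|\le3d$. By Cauchy's inequality and (3) with $z=0$,

$$\|u\|^2\le H\,(L_k-L_{k+H})/c.$$

Thus $H\to\infty$. By (9), $\lambda_1\to\infty$ as well. Eventually $\lambda_1>\lambda_0$, and then $\|x-z_{\lambda_1}\|=\theta d$ by continuity. Since $u^tx=\|u\|^2/2+o(d^2)$, we obtain

$$u^tz_{\lambda_1}\ge\tfrac14\|u\|^2+o(d^2)\ge4\theta_1^2d^2+o(d^2),\qquad \|w_{\lambda_1}\|\le d/\lambda_1=O(d/H). \tag{10}$$

On the other hand, $\|x_{k+H}-z\|^2-\|x-z\|^2=2u^tz+o(d^2)$. So (7) gives

$$u^tz\le o(d^2)+CHd\|w\|$$

uniformly over $(z,w)\in A$ with $\|z\|\le2d$ and $\|w\|\le d$. By Proposition 3.3, this is incompatible with (10). The claim follows.

*Step 4: counting iterations.* By (8), (9) and Step 3, the potential falls by the factor $1-\eta$ within $CL_k^{-(1-\alpha)/(2\alpha)}$ iterations. Summing these geometric bounds over the levels $(1-\eta)^j$ shows that $L_k\le\varepsilon$ once $k\ge C\varepsilon^{-(1-\alpha)/(2\alpha)}$, for all small $\varepsilon$. Hence $L_k=O(k^{-2\alpha/(1-\alpha)})$, which proves II.

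**III.** We work in the original coordinates. The map $I-\rho f$ satisfies (4) with constant $2a/\rho-1$, and $P_K$ satisfies it with constant $1$. Their composition $T$ therefore satisfies (4) with half the smaller of these constants. Expanding (4) shows that $I-T$ is monotone. Its graph is tame.

Put $w_i=x_i-x_{i+1}=(I-T)(x_i)$, $s_i=\|w_i\|$ and $D_{i,j}=(w_i-w_j)^t(x_i-x_j)$. By (4),

$$\|x_i-x_j\|^2-\|x_{i+1}-x_{j+1}\|^2=2D_{i,j}-\|w_i-w_j\|^2\ge\kappa\|w_i-w_j\|^2.$$

In particular, $s_i$ and each $\|x_i-x_{i+h}\|$ are nonincreasing in $i$.

Fix $k$ with $s=s_k>0$, and put $\delta=\|x_k-x^*\|$. Then $s\le2\delta$, and all later iterates lie within $\delta$ of $x^*$. Telescoping the last display gives, for every $h\ge0$,

$$\sum_{i\ge k}\big(D_{i,i+h}+\|w_i-w_{i+h}\|^2\big)\le C\|x_k-x_{k+h}\|^2\le Cs^2h^2. \tag{11}$$

We will bound the number of iterations needed to halve $s$.

*Step 1: a dyadic decomposition.* Let $H=2^J$ be the least power of two with $H\ge8\delta/s$. For $h=1,2,4,\dots,H$ define

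$$m_h(i)=\frac{x_i-x_{i+h}}{h},\qquad \Delta_h(i)=\|m_h(i)-m_h(i+h)\|^2.$$

The vector $m_{2h}(i)$ is the midpoint of $m_h(i)$ and $m_h(i+h)$, and $\|m_h(i+h)\|\le\|m_h(i)\|$. The parallelogram law gives

$$\|m_h(i+h)\|^2\le\|m_{2h}(i)\|^2+\tfrac14\Delta_h(i).$$

Replace $i$ by $i+H-2h$ and add over the powers of two $h<H$. For $i\ge k$ we have $\|m_H(i)\|\le2\delta/H\le s/4$, and so

$$s_{i+H-1}^2\le\frac{s^2}{16}+\frac14\sum_{h<H}\Delta_h(i+H-2h).$$

Averaging over $i=k,\dots,k+N-1$ yields

$$s_{k+N+H}^2\le\frac{s^2}{16}+\frac14\sum_{h<H}\bar\Delta_h, \tag{12}$$

where $\bar\Delta_h$ is an average of $\Delta_h$ over $N$ consecutive indices, all at least $k$.

*Step 2: two bounds on $\bar\Delta_h$.* By convexity, $\Delta_h(i)\le h^{-1}\sum_{j=0}^{h-1}\|w_{i+j}-w_{i+h+j}\|^2$. So (11) gives

$$\bar\Delta_h\le Cs^2h^2/N. \tag{13}$$

For the second bound, write $h\,[m_h(i)-m_h(i+h)]$ in two ways:

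$$\sum_{j=0}^{h-1}(w_{i+j}-w_{i+h})-\sum_{j=h}^{2h-1}(w_{i+j}-w_{i+h})=(x_i-x_{i+h})+(x_{i+2h}-x_{i+h}).$$

Taking the inner product of the two sides gives

$$\Delta_h(i)\le\frac1{h^2}\sum_{j=0}^{2h-1}\ \sum_{l\in\{0,2h\}}\big|(w_{i+j}-w_{i+h})^t(x_{i+l}-x_{i+h})\big|.$$

Apply Proposition 3.4 to each of these $4h$ terms. We use the graph of $I-T$, the points with indices $i+h$, $i+j$, $i+l$, and the values

$$r=2sh,\qquad d=16\delta,\qquad R=16\|x_0-x^*\|.$$

These are admissible because $r\le sH\le d\le R$. For fixed $j$ and $l$, (11) shows that the quantity $D$ of that proposition has average at most $Cs^2h^2/N$ over the $N$ values of $i$. By Jensen's inequality,

$$\bar\Delta_h\le Cs^2\Big(\frac{\delta}{sN}+\frac1h\Big)^\beta. \tag{14}$$

*Step 3: the halving time.* In (12), use (13) for $h\le h_0$ and (14) for $h>h_0$. Then

$$s_{k+N+H}^2\le\frac{s^2}{16}+Cs^2\Big[\frac{h_0^2}{N}+h_0^{-\beta}+J\Big(\frac{\delta}{sN}\Big)^\beta\Big],$$

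with $C$ independent of $h_0$ and $N$. First fix a large constant $h_0$. Then take $N=\lceil C_1(\delta/s)J^{1/\beta}\rceil$ with $C_1$ large. Since $\delta/s\ge1/2$, the right side is at most $s^2/4$. Thus the step length halves within

$$C\,(\delta/s)\,[\log(2+\delta/s)]^{1/\beta} \tag{15}$$

iterations.

Nonexpansiveness around a solution nearest to $x_k$ gives $\delta\le2\operatorname{dist}(x_k,S)$. The standard comparison of projection residuals [13] gives $e(x_k)\le\max\{1,1/\rho\}\,s$. Hence $\delta\le Cs^\alpha$ for large $k$, by (2).

By (15), for large $j$ the step lengths stay in $(2^{-j-1},2^{-j}]$ for at most $C2^{j(1-\alpha)}j^{1/\beta}$ iterations. Summing over $j$ gives

$$s_k=O\Big(\big[k^{-1}\log^{1/\beta}k\big]^{1/(1-\alpha)}\Big).$$

This is summable because $1/(1-\alpha)>1$.

Finally, let $w=(x_{k-1}-x_k)/\rho+f(x_k)-f(x_{k-1})$. Then $(x_k,w)\in A$ and $\|w\|\le(1/\rho+1/a)s_{k-1}$. Monotonicity and (5) give

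$$0\le f(x_k)^t(x_k-x^*)\le\|w\|\,\|x_k-x^*\|,$$

and Part II completes the proof. □

**Remarks:**

1. Part II weakens strong-f-monotonicity to monotonicity, but it adds tameness and the descent condition. Some quantitative link such as (3) is unavoidable, since the hypotheses of the original theorem survive an arbitrary slowing of the sequence. Example 2 shows that tameness cannot be omitted.

2. In Part II only the problem must be tame. The algorithm and its potential need not be.

3. The constants come from nonconstructive arguments and depend on the instance. The theorem therefore does not conflict with lower bounds of order $k^{-1/2}$ for step lengths, in which the instance depends on $k$ [15].

4. We do not determine whether the logarithm in Part III is needed, and we make no claim of finite length for the extragradient method.

Table I compares the bounds for averaged maps.

| Assumptions | Distance to the limit | Step length | Finite length |
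|---|---|---|---|
| A fixed point exists [11] | $o(1)$ | $o(k^{-1/2})$ | can fail |
| Error bound, tame or not [8] | $O(k^{-\alpha/(2(1-\alpha))})$ | $O(k^{-1/(2(1-\alpha))})$ | if $\alpha>1/2$ |
| Error bound, tame (this paper) | $O(k^{-\alpha/(1-\alpha)})$ | $O(k^{-1/(1-\alpha)}\log^qk)$ | always |

*Table I. Convergence guarantees for averaged maps*

We next verify the descent condition for some familiar algorithms.

**Proposition 2.1:** *The following methods satisfy (3).*

*(i) Cohen's auxiliary problem method [9], when $f$ is strongly-f-monotone with constant $a$, the kernel $\phi$ is $C^2$ near $K$ and $b$-strongly convex on $K$, and $0<\rho<2ab$. The projection method is the case $\phi=\frac12\|\cdot\|^2$.*

*(ii) The proximal point method, when $f$ is monotone and $\rho>0$.*

*(iii) The extragradient method [17], when $f$ is monotone and $\ell$-Lipschitz and $0<\rho<1/\ell$.*

**Proof:** (i) Let $L(x,z)=2[\phi(z)-\phi(x)-\nabla\phi(x)^t(z-x)]$. This is a potential with $G=\nabla^2\phi(x^*)$, adjusted off the affine hull of $K$ if necessary. The point $x_{k+1}$ minimizes $2\rho f(x_k)^ty+L(x_k,y)$ over $y\in K$, so

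$$L(x_{k+1},z)\le L(x_k,z)-b\|x_{k+1}-x_k\|^2-2\rho f(x_k)^t(x_{k+1}-z).$$

Strong-f-monotonicity gives $[f(x_k)-f(z)]^t(x_{k+1}-z)\ge-\|x_{k+1}-x_k\|^2/(4a)$. Take $y_k=x_{k+1}$ and $2c=b-\rho/(2a)$.

(ii) Here $x_{k+1}=P_K(x_k-\rho f(x_{k+1}))$. The displayed inequality holds with $L(x,z)=\|x-z\|^2$, $b=1$, and $f(x_{k+1})$ in place of $f(x_k)$. Use monotonicity, and take $y_k=x_{k+1}$ and $c=1/2$.

(iii) Here $y_k=P_K(x_k-\rho f(x_k))$ and $x_{k+1}=P_K(x_k-\rho f(y_k))$. The two projection inequalities give

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\rho f(y_k)^t(y_k-z)-(1-\rho\ell)\big(\|y_k-x_k\|^2+\|x_{k+1}-y_k\|^2\big).$$

Use monotonicity and take $c=(1-\rho\ell)/3$. □

**Corollary 2.1:** *Let $T:K\to K$ be tame, averaged relative to some norm $\|\cdot\|_G$, and have a fixed point. Then every orbit has finite length. The distance and step bounds of Parts II and III hold for every $\alpha\in(0,1)$ such that $\operatorname{dist}(x,\operatorname{Fix}T)\le C\|x-T(x)\|^\alpha$ near the limit, and such an $\alpha$ exists.*

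**Proof:** After a linear change of variables, $G=I$. By (4), $f=I-T$ is strongly-f-monotone with $a=(1+\kappa)/2>1/2$. Both $f$ and $K$ are tame, and $P_K(x-f(x))=T(x)$. Apply Proposition 2.1(i) and the theorem with $\rho=1$. □

The corollary covers the proximal point and Douglas–Rachford iterations for maximal monotone operators with semialgebraic graphs, whenever the iteration has a fixed point. Douglas–Rachford splitting for semidefinite programming is one such case. On each such instance the step lengths are $O(k^{-1-\varepsilon})$ for some $\varepsilon>0$.

## 3 On the tameness condition

### 3.1 Some known results

The *globally subanalytic* sets are generated by the semialgebraic sets and the graphs of real analytic functions restricted to compact boxes inside their domains. The permitted operations are finite unions, complements, products and projections. A function is globally subanalytic if its graph is.

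**Proposition 3.1:** ([6], [12] for (i)–(iii); [19], [23] for (iv))

*(i) A set defined from finitely many globally subanalytic sets by polynomial inequalities, logical connectives and quantifiers is globally subanalytic.*

*(ii) (Curve selection.) If $p$ lies in the closure of a globally subanalytic set $\Omega$, there is an arc $\gamma$, real analytic near $0$, with $\gamma(0)=p$ and $\gamma(\tau)\in\Omega$ for small $\tau>0$.*

*(iii) (Łojasiewicz.) A bounded globally subanalytic function $\varphi$ on $(0,1]$ with $\varphi(0+)=0$ satisfies $|\varphi(\varepsilon)|\le C\varepsilon^\beta$ for some $\beta\in(0,1]$. If $g_1,g_2$ are continuous and globally subanalytic on a compact set, and $g_2$ vanishes wherever $g_1$ does, then $|g_2|\le C|g_1|^\alpha$ for some $\alpha\in(0,1)$.*

*(iv) (Preparation.) Let $g(x,\theta)>0$ be globally subanalytic, with $\theta\in R$. Its domain splits into finitely many cells whose fibers over $x$ are intervals or points. On each cell,*

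$$g(x,\theta)=v(x)\,|\theta-\xi(x)|^{\mu}\,U(x,\theta),$$

*where $\mu$ is a rational number depending only on the cell and $1/2\le U\le2$.*

We use the following consequence of (iv).

**Proposition 3.2:** *Let $g>0$ be globally subanalytic on $X\times(0,\theta_0]$. There are $\theta_1>0$ and $M$ such that every $x\in X$ has a $\theta\in[\theta_1,\theta_0/8]$ with $g(x,8\theta)\le Mg(x,\theta)$.*

**Proof:** For fixed $x$, mark the endpoints of the fibers and the values $\xi(x)$ in (iv). There are at most $\nu$ marks, with $\nu$ independent of $x$. The intervals $[\theta/2,16\theta]$ with $\theta=64^{-j}\theta_0$, $j=1,\dots,\nu+1$, are disjoint, so one of them has no mark. It lies in a single fiber, and $|8\theta-\xi(x)|/|\theta-\xi(x)|\in[1/15,15]$. Take $M=4\cdot15^{\max|\mu|}$. □

### 3.2 Orthogonality at small scales

Both proofs below select an analytic arc of supposed counterexamples and then compare different points of that arc. Comparing orders along arcs is a classical device of real analytic geometry. Bolte, Gaubert and Vigeral [7] have used tameness to study nonexpansive maps for a different purpose.

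In the first result, $u_k$ represents a displacement over $H_k$ steps that leaves the distance to the origin almost unchanged.

**Proposition 3.3:** *Let $A\subseteq R^n\times R^n$ be tame. Let $d_k>0$ be bounded, $H_k\to\infty$, $0<\varepsilon_k\to0$ and $\|u_k\|=O(d_k)$. Suppose that, for a constant $M$,*

$$u_k^tz\le\varepsilon_kd_k^2+MH_kd_k\|w\|\quad\text{whenever }(z,w)\in A,\ \|z\|\le2d_k,\ \|w\|\le d_k. \tag{16}$$

*Then $\limsup u_k^tz_k/d_k^2\le0$ for every sequence $(z_k,w_k)\in A$ with $\|z_k\|\le d_k$ and $\|w_k\|=O(d_k/H_k)$.*

**Proof:** Suppose not. Let $\Omega$ be the set of tuples $(d,g,\varepsilon,u,z',w')$ that satisfy (16) with $H=1/g$, together with

$$0<d\le M,\qquad 0<g,\varepsilon\le1,\qquad \|u\|\le Md,$$

$$(z',w')\in A,\qquad\|z'\|\le d,\qquad\|w'\|\le Mgd,\qquad u^tz'\ge d^2/M.$$

This set is bounded and globally subanalytic. After enlarging $M$, its closure contains a point with $g=\varepsilon=0$. Select an analytic arc in $\Omega$ tending to that point. Let $l\ge0$ and $m\ge1$ be the orders of $d(\tau)$ and $g(\tau)$ at $\tau=0$.

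Fix $\sigma\in(0,1)$. For small $\tau$, the pair $(z'(\sigma\tau),w'(\sigma\tau))$ is admissible in the inequality (16) belonging to the parameter $\tau$. Since $z'$ is analytic and $O(\tau^l)$, we have $z'(\sigma\tau)=\sigma^lz'(\tau)+O(\tau^{l+1})$. Also,

$$\|w'(\sigma\tau)\|\le M(\sigma^{l+m}+o(1))\,g(\tau)d(\tau).$$

Divide (16) by $d(\tau)^2$ and let $\tau\to0$. We get $\sigma^l/M\le M^2\sigma^{l+m}$, which is false for small $\sigma$. □

The second result concerns three points of a monotone graph whose values are small relative to their separation. If each increment of the map is nearly orthogonal to the corresponding increment of the point, it is nearly orthogonal to the other increments too. A rotation violates this conclusion.

**Proposition 3.4:** *Let $A\subseteq R^n\times R^n$ be the graph of a tame monotone, possibly set-valued, map. Let $x^*\in R^n$ and $R>0$. There are $C>0$ and $\beta\in(0,1]$ with the following property. Suppose $(x_i,w_i)\in A$ for $i=0,1,2$, and that $s>0$ and $0<r\le d\le R$ satisfy*

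$$\|x_i-x^*\|\le d,\qquad\|x_i-x_j\|\le r,\qquad\|w_i\|\le s\qquad\text{for all }i,j.$$

*Put $D=\sum_{i<j}(w_i-w_j)^t(x_i-x_j)$. Then*

$$\big|(w_1-w_0)^t(x_2-x_0)\big|\le C\,sr\Big(\frac{dD}{sr^2}+\frac sr\Big)^\beta.$$

**Proof:** Take $x^*=0$. The ratio $Q=|(w_1-w_0)^t(x_2-x_0)|/(sr)$ never exceeds $2$. So we need only consider configurations with

$$\frac{dD}{sr^2}+\frac sr\le\varepsilon\le1. \tag{17}$$

These form a bounded set, since $s\le r\le R$. Let $\varphi(\varepsilon)$ be the supremum of $Q$ subject to (17), with value zero if no configuration qualifies. This function is globally subanalytic and nondecreasing. By Proposition 3.1(iii), it suffices to prove $\varphi(0+)=0$.

Suppose not. Curve selection gives an analytic arc of configurations and parameters $(d,r,s,\varepsilon)$ along which $\varepsilon\to0$ while $Q$ stays above a positive constant. Let $l,m,p$ be the orders of $d,r,s$ at $\tau=0$. From $r\le d$ and (17),

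$$p>m\ge l\ge0,\qquad D=o(\tau^{p+2m-l}).$$

In particular, $D=o(\tau^{m+p})$.

Write $P_i=(x_i,w_i)$ and $\dot P_i=\tau\,dP_i/d\tau$. Define the symmetric bilinear form $[(x,w),(x',w')]=w^tx'+x^tw'$. For $i\ne j$ and $|\eta|\le1/2$, monotonicity gives

$$\psi(\eta)=\big(w_i(\tau)-w_j(\tau+\eta\tau)\big)^t\big(x_i(\tau)-x_j(\tau+\eta\tau)\big)\ge0.$$

Here $\psi(0)\le D$ and $\psi'(0)=-[\dot P_j,P_i-P_j]$. The functions $x_j=O(\tau^l)$ and $w_j=O(\tau^p)$ are analytic, so $|\psi''|\le C\tau^{l+p}$.

We now use Glaeser's argument for nonnegative functions [14]. Fix $\sigma\in(0,1/2]$ and apply Taylor's formula at $\eta=\pm\sigma\tau^{m-l}$. This gives

$$|\psi'(0)|\le\frac{D}{|\eta|}+C|\eta|\tau^{l+p}=\big(o(1)/\sigma+C\sigma\big)\tau^{m+p}.$$

Since $\sigma$ is arbitrary, $[\dot P_j,P_i-P_j]=o(\tau^{m+p})$ for all $i\neq j$. Therefore

$$[\dot P_2-\dot P_0,P_1-P_0]=[\dot P_2,P_1-P_2]-[\dot P_2,P_0-P_2]-[\dot P_0,P_1-P_0]=o(\tau^{m+p}). \tag{18}$$

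By polarization, we also have

$$\big|[P_2-P_0,P_1-P_0]\big|\le D=o(\tau^{m+p}). \tag{19}$$

For $i=1,2$, expand $x_i-x_0=\tau^mu_i+O(\tau^{m+1})$ and $w_i-w_0=\tau^pv_i+O(\tau^{p+1})$. Then (18) and (19) become

$$m\,v_1^tu_2+p\,v_2^tu_1=0,\qquad v_1^tu_2+v_2^tu_1=0.$$

Because $m\ne p$, we conclude that $v_1^tu_2=0$. Hence $Q\to0$ along the arc, a contradiction. □

### 3.3 Sharpness

**Example 1:** *The exponents are optimal.* Let $p=1/\alpha>1$ be rational, $K=[0,1]$ and $f(x)=x^p$. The problem is semialgebraic, $f$ is strongly-f-monotone with $a=1/p$, and (2) holds at $0$. With $\rho=1/p$ and $x_0=1$, the projection method is $x_{k+1}=x_k-\rho x_k^p$. Then $x_{k+1}^{1-p}-x_k^{1-p}\to\rho(p-1)$. So $x_k$ has exact order $k^{-\alpha/(1-\alpha)}$, and the step length has exact order $k^{-1/(1-\alpha)}$.

**Example 2:** *Tameness cannot be replaced by the error bound.* Slow rotations are a familiar source of lower bounds [11], [15]. We place infinitely many of them in one plane.

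Let $K=R^2$, $\alpha\in(0,1)$ and $p=1/\alpha$. Choose $r_1\in(0,1/2]$ with $r_1^{p-1}\le1/2$, and set

$$\theta_j=r_j^{p-1},\qquad r_{j+1}=\theta_j^2r_j/4,\qquad \varphi_j(r)=\max\{0,\min\{r-\theta_j^2r_j,\ 2r_j-r\}\}.$$

The functions $\varphi_j$ have disjoint supports. Let $Q_j$ be the rotation through the angle $\theta_j$, and define

$$V(x)=\sum_j\varphi_j(\|x\|)\,Q_j\frac{x}{\|x\|},\qquad V(0)=0,\qquad f=\tfrac12(I-V).$$

The map $V$ is continuous and is piecewise smooth away from $0$. With $r=\|x\|$, the singular values of its Jacobian are $|\varphi_j'(r)|$ and $\varphi_j(r)/r$, both at most one. So $V$ is nonexpansive, and $f$ is strongly-f-monotone with $a=1$.

If $r$ lies in the support of $\varphi_j$, then $\|f(x)\|\ge(r/2)\sin\theta_j$ and $\theta_j\ge(r/2)^{p-1}$. Elsewhere $\|f(x)\|=r/2$. Hence $S=\{0\}$, and (2) holds with exponent $\alpha$.

Run the projection method with $\rho=1$ and $\|x_0\|=1$, so that $x_{k+1}=(x_k+V(x_k))/2$. The norms decrease to zero by Part I. Since $x^tV(x)\ge0$, no step reduces the norm by more than half. The orbit therefore visits every annulus $r_j/2<\|x\|\le r_j$.

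If $r=\|x_k\|\in[r_j/4,r_j]$, then

$$\|x_{k+1}\|\ge\tfrac12\big(r+\varphi_j(r)\cos\theta_j\big)\ge r-\theta_j^2r_j.$$

So the norm stays in $[r_j/4,r_j]$ for at least $1/(8\theta_j^2)$ steps. It follows that

$$\limsup_{k\to\infty}\ k^{\alpha/(2(1-\alpha))}\|x_k\|>0.$$

Without tameness, then, the exponent of [8] cannot be improved.

Each of these steps has length at least $(r_j/8)\sin\theta_j$. Their total length is at least a constant multiple of $r_j/\theta_j=r_j^{2-p}$. When $\alpha\le1/2$, the sum over $j$ diverges and the orbit has infinite length.
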